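# Negative Inertia Alone Gives an Extragradient Algorithm of Optimal Order for Monotone Lipschitz Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Abstract—**The inertial extragradient algorithm takes an extragradient step from $x_n+a_n(x_n-x_{n-1})$. We show that the choice of the scalars $a_n$ alone can improve its worst-case residual from order $n^{-1/2}$ to the optimal order $n^{-1}$. For every $\eta>0$ we construct a problem-independent sequence in $[-1-\eta,0]$ that attains this order on all solvable monotone Lipschitz variational inequalities. The bound holds at prescribed iterations whose successive ratios are bounded, and hence for the best iterate. With a suitable constant step size, its constant is dimension-free but very large. With a self-adaptive step size, it holds asymptotically. The same construction accelerates the iteration of every averaged operator with a fixed point in a Hilbert space. The value $-1$ is a sharp threshold: no rule with values in $[-1,a]$, $a<1$, improves the order $n^{-1/2}$.**

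Index Terms—**Variational inequality problem, Extragradient method, Inertial-type algorithm, Negative inertia, Optimal convergence rate.**

## I. Introduction

Let $C\subset R^m$ be nonempty, closed and convex, and let $F:R^m\to R^m$. The problem $VIP(F,C)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$

Its solution set $C^*$ is the zero set of the natural residual $r_\lambda(x)=x-P_C(x-\lambda F(x))$, for any $\lambda>0$.

For monotone Lipschitz $F$, Korpelevich's extragradient method [2] has residual $O(n^{-1/2})$ [3], [4]. Following Polyak [5] and Alvarez and Attouch [6], many authors have tried to speed it up by an inertial term:

$$\begin{cases}\omega_n=x_n+a_n(x_n-x_{n-1}),\\ y_n=P_C(\omega_n-\lambda_nF(\omega_n)),\\ x_{n+1}=P_C(\omega_n-\lambda_nF(y_n)).\end{cases}\tag{2}$$

Guo and Zhao [1] combined (2) with a step size rule of Hai [7].

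**Algorithm 1** [1]

**Initialization** Choose $x_0,x_1\in C$, $\rho,l\in(0,1)$ and $\lambda_1,a>0$.

**Step 1** Perform (2) with $a_n=\min\{a,\ n^{-2}\|x_n-x_{n-1}\|^{-2}\}$.

**Step 2** Set $\lambda_{n+1}=\lambda_n$ if

$$\lambda_n\|F(\omega_n)-F(y_n)\|\le\rho\|\omega_n-y_n\|,\tag{3}$$

and $\lambda_{n+1}=l\lambda_n$ otherwise. Increase $n$ and return to Step 1.

Their convergence proof, for pseudomonotone $F$, uses a lemma of [6] that requires $a<1$. The linear factor they state under strong pseudomonotonicity does not involve $a_n$, and their evidence for a gain from inertia is numerical. This leaves open the question behind the algorithm: *is there any choice of $a_n$ for which (2) has a better order of convergence than the extragradient method?*

To our knowledge, the residual bounds for such iterations on general monotone problems all have exponent $1/2$; see [8], [9]. The order $n^{-1}$ is optimal for deterministic first-order methods in high dimension [10]–[12]. It has been reached by changing the iteration, through an anchor [11], [13], [14], a correction term [15], [16], or growing proximal parameters with vanishing relaxation [17]. Negative momentum has been used to make gradient descent-ascent converge [18], [19].

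We answer the question for monotone $F$ without changing (2). Given $\rho\in(0,1)$ and $\eta>0$, we construct a fixed sequence $a_n\in[-1-\eta,0]$ with the following property. If $F$ is monotone and $L$-Lipschitz, $C^*\neq\emptyset$ and $\lambda_n=\lambda\le\rho/L$, then

$$\min_{n\le N}\|r_\lambda(x_n)\|\le \mathrm{const}(\rho,\eta)\,\frac{\operatorname{dist}(x_1,C^*)}{N}.$$

No rule with values in $[-1,a]$, $a<1$, can do this. Our constant is enormous, so the result determines an order of complexity and is not a practical recommendation.

The idea is as follows. When $a_n=-1$, the odd and even iterates form two independent extragradient sequences. A small perturbation of period six makes them travel at slightly different speeds and couples them weakly. The coupling then damps the slow rotations responsible for the order $n^{-1/2}$. We repeat this on all time scales, in a recursive order like that of the silver step sizes for convex minimization [20].

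Section II collects the tools. Section III gives the algorithm and its analysis. Section IV shows by an example that the threshold $-1$ is sharp.

## II. Preliminaries

Let $H$ be a real Hilbert space and $A$ a maximal monotone operator on $H$, identified with its graph. Fix $\rho\in(0,1)$. The letter $M$ denotes positive constants that depend only on $\rho$ and may change from line to line.

We use the hybrid proximal extragradient steps of Solodov and Svaiter [21].

**Definition 2.1:** A point $x^+$ results from $\omega$ by a *$\rho$-step* if, with $g=\omega-x^+$, there are $y\in H$ and $\varepsilon\ge0$ such that

$$\langle g-p^*,y-p\rangle\ge-\varepsilon,\quad\forall(p,p^*)\in A,\tag{4}$$

$$\|x^+-y\|^2+2\varepsilon\le\rho^2e^2,\quad\text{where } e=\|\omega-y\|.\tag{5}$$

**Lemma 2.1:** The following hold for $\rho$-steps.

(a) $\|g\|\le2e$ and $\|g\|^2-2\langle g,\omega-y\rangle+2\varepsilon\le-(1-\rho^2)e^2$.

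(b) For $(p,p^*)\in A$,
$$\|x^+-p\|^2\le\|\omega-p-p^*\|^2+M\|p^*\|^2-\tfrac{1-\rho^2}{2}e^2.$$
In particular, $\|x^+-p\|\le\|\omega-p\|+M\|p^*\|$.

(c) Any two steps satisfy $\langle g-g',y-y'\rangle\ge-e^2-e'^2$.

*Proof:* Part (a) follows from (5) and $g-(\omega-y)=y-x^+$. By (a) and (4),
$$\|x^+-p\|^2\le\|\omega-p\|^2-2\langle p^*,y-p\rangle-(1-\rho^2)e^2.$$
The right side is at most $\|\omega-p-p^*\|^2+2\|p^*\|e-(1-\rho^2)e^2$, which gives (b).

For (c), let $\bar y=(y+y')/2$ and $\bar g=(g+g')/2$. Minty's theorem gives $(p,p^*)\in A$ with $p+p^*=\bar y+\bar g$. Averaging (4) over the two steps yields
$$-\|\bar y-p\|^2+\tfrac14\langle g-g',y-y'\rangle\ge-\tfrac12(\varepsilon+\varepsilon').$$
Now use $2\varepsilon\le e^2$ and $2\varepsilon'\le e'^2$. ■

If $F$ is continuous and monotone on $C$, then $A=\lambda F+N_C$ is maximal monotone [22], and its zero set is $C^*$. Here $N_C$ is the normal cone. The two parts of the next lemma come from [3] and [4], respectively.

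**Lemma 2.2:** For this $A$, let $y=P_C(\omega-\lambda F(\omega))$ and $x^+=P_C(\omega-\lambda F(y))$. Suppose that $\lambda\|F(\omega)-F(y)\|\le\rho\|\omega-y\|$.

(a) The point $x^+$ results from $\omega$ by a $\rho$-step.

(b) Suppose also that
$$\lambda\|F(x^+)-F(y)\|\le\|x^+-y\|.\tag{6}$$
Then $\zeta^+=g+\lambda F(x^+)-\lambda F(y)$ belongs to $Ax^+$, $\|\zeta^+\|\le3e$, and $\|\zeta^+\|\le\|\zeta\|$ for all $\zeta\in A\omega$.

*Proof:* Put $\xi=g-\lambda F(y)\in N_C(x^+)$ and $\varepsilon=\langle\xi,x^+-y\rangle\ge0$. For $p\in C$ we have $\langle\xi,y-p\rangle\ge-\varepsilon$, so monotonicity gives (4). The projection inequality for $y$ gives $\varepsilon\le\rho e\|x^+-y\|-\|x^+-y\|^2$, which implies (5).

In (b), $\zeta^+=\lambda F(x^+)+\xi\in Ax^+$ and $\|\zeta^+-g\|\le\|x^+-y\|\le e$. If $\zeta\in A\omega$, then $\omega\in C$. Monotonicity and the normal cone inequalities at $x^+$, $\omega$ and $y$ give
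$$\langle\zeta^+,g\rangle\le\lambda\langle F(\omega),g\rangle\le\langle\zeta,\omega-y\rangle+\langle\omega-y,y-x^+\rangle.$$
Hence
$$\|\zeta^+\|^2=\|\zeta^+-g\|^2+2\langle\zeta^+,g\rangle-\|g\|^2\le2\langle\zeta,\omega-y\rangle-e^2\le\|\zeta\|^2.\quad■$$

We measure progress by an analogue of Peetre's $K$-functional.

**Definition 2.2:** The *residual at scale* $\Lambda>0$ is
$$R_\Lambda(x)=\inf\{\|p^*\|+\|x-p\|/\Lambda:\ (p,p^*)\in A\}.$$

This function is $1/\Lambda$-Lipschitz in $x$. For $\Lambda\le\Lambda'$,

$$R_{\Lambda'}\le R_\Lambda\le\frac{\Lambda'}{\Lambda}R_{\Lambda'},\qquad R_\Lambda(x)\le\frac{\operatorname{dist}(x,A^{-1}0)}{\Lambda}.\tag{7}$$

If $A=\lambda F+N_C$ and $(p,p^*)\in A$, then $p=P_C(p-\lambda F(p)+p^*)$, so $\|r_\lambda(p)\|\le\|p^*\|$. For $L$-Lipschitz $F$ it follows that

$$\|r_\lambda(x)\|\le(2+\lambda L)R_1(x).\tag{8}$$

**Lemma 2.3:** [23, Ch. III] For $(p,p^*)\in A$, the inclusion $\dot u\in-Au$, $u(0)=p$, has a unique Lipschitz solution $S(t)p$ on $[0,\infty)$. Its right derivative exists everywhere, belongs to $-AS(t)p$, and has norm at most $\|p^*\|$. Each $S(t)$ is nonexpansive. If $k>0$, $f$ is continuous, and a Lipschitz curve in $\operatorname{dom}A$ satisfies $\dot u\in-kAu+f$ almost everywhere, then
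$$\|u(t_0+t)-S(kt)u(t_0)\|\le\int_{t_0}^{t_0+t}\|f\|.$$

The last lemma is a variant of a classical comparison between resolvents and semigroups; see [24].

**Lemma 2.4:** For $(p,p^*)\in A$ and $s,\beta,\Lambda>0$,
$$R_\Lambda(p)\le(1+\beta)\Big(\frac{\|S(s)p-p\|}{s}+\frac{s\|p^*\|}{2\beta\Lambda}\Big).$$

*Proof:* Write $p=q+\beta\Lambda q^*$ with $(q,q^*)\in A$. Then $R_\Lambda(p)\le(1+\beta)\|q^*\|$. For $u(t)=S(t)p$, monotonicity gives $\langle-\dot u-q^*,u-p+\beta\Lambda q^*\rangle\ge0$. Integrating over $[0,s]$ and dropping $-\frac12\|u(s)-p\|^2$, we get
$$s\beta\Lambda\|q^*\|^2\le\beta\Lambda\|q^*\|\|u(s)-p\|+\tfrac12s^2\|q^*\|\|p^*\|.\quad■$$

## III. Main results

We use the following conditions. The third is needed only for the linear rate.

**Condition 1:** $C$ is nonempty, closed and convex, and $C^*\ne\emptyset$.

**Condition 2:** $F$ is $L$-Lipschitz on $R^m$ and monotone on $C$.

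**Condition 3:** For some $\kappa\ge1$, $\operatorname{dist}(x,C^*)\le\kappa\|r_\lambda(x)\|$ for all $x\in C$.

The inertial parameters are assembled from blocks. Let $\beta>0$ be small, and let $1/\beta$ and $\Lambda\ge\beta^{-25}$ be integers. Put

$$\delta=\beta^8,\quad\nu=\tfrac54\delta^2,\quad T=\beta^3\Lambda,\quad\gamma=\nu/T,\quad W=\beta^{-23}\Lambda.\tag{9}$$

Then $\gamma\le\delta^4$. Define $b_0,b_1,\dots$ by

$$(b_1,\dots,b_6)=(-1,\ 1,\ -1+3\delta,\ 1-5\delta,\ -1+5\delta,\ 1-3\delta),$$

$$b_{j+6}=(1-\gamma)b_j\quad(j\ge0).$$

The *block* $B(\beta,\Lambda)$ is the following list of $6W+1$ numbers:

$$0,\qquad\frac{b_j-b_{j-1}}{b_{j-1}-b_{j-2}}\quad(j=2,\dots,6W),\qquad-\frac{b_{6W}}{b_{6W}-b_{6W-1}}.\tag{10}$$

Its middle part has period six, and all entries lie in $[-(1-5\delta)^{-1},0]$.

Let $Q=8^{48}$. Let $1/\beta_*$ be a large integer, depending only on $\rho$ and $\eta$, to be fixed in Lemma 3.7. Put $\Lambda_j=\beta_*^{-25}Q^j$, and let $P_0$ be the list of $\Lambda_0^2$ zeros. For a given $J\ge1$, define by concatenation

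$$\beta_j=\beta_*4^{-\min\{j,J-1-j\}},\qquad P_{j+1}=\big(P_j,\ B(\beta_j,\Lambda_j),\ P_j\big),\quad0\le j<J.\tag{11}$$

Note that $\Lambda_j\ge\beta_j^{-25}$. We call $P_J$ the $J$th *stage*.

**Algorithm 2**

**Initialization** Choose $x_0=x_1\in C$, $\rho,l\in(0,1)$ and $\eta,\lambda_1>0$. Let $a_1,a_2,\dots$ be the concatenation of stages $1,2,\dots$. Set $n:=1$.

**Step 1** Compute $\omega_n$, $y_n$ and $x_{n+1}$ by (2).

**Step 2** Test (3). If $a_{n+1}=0$, also test $\lambda_n\|F(x_{n+1})-F(y_n)\|\le\|x_{n+1}-y_n\|$.

**Step 3** Set $\lambda_{n+1}=l\lambda_n$ if a test fails, and $\lambda_{n+1}=\lambda_n$ otherwise. Increase $n$ and return to Step 1.

**Remark 1:** The second test costs no extra evaluation, because $\omega_{n+1}=x_{n+1}$ when $a_{n+1}=0$. A test can fail only if $\lambda_n>\rho/L$. Hence $\lambda_n$ is eventually constant, and it is constant from the start if $\lambda_1\le\rho/L$.

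We first work with a general $A$. In a *run* of a list of parameters, each $x_{n+1}$ results from $\omega_n=x_n+a_n(x_n-x_{n-1})$ by a $\rho$-step. All our lists begin with $0$, so a run has a single input $x$. We denote its output by $\hat x$. In Lemmas 3.1–3.5, $\beta$ is smaller than a constant depending only on $\rho$.

**Lemma 3.1:** There is $h>0$ with the following property. Put $\tau_j=hb_j$ for $0\le j\le6$, and for $1\le j\le6$ put
$$\mu_j=\frac{-\tau_{j-1}}{\tau_j-\tau_{j-1}},\qquad\sigma_j=-\frac1{\tau_{j-1}},\qquad q_j=\mu_j(\sigma_j-\tau_j)=\frac{1+\tau_j\tau_{j-1}}{\tau_j-\tau_{j-1}}.$$
Then:

(a) $1-6\delta\le|\tau_j|<1$, $\mu_j=\frac12+O(\delta)$ and $q_j=O(\delta)$.

(b) Both $\tau_j$ and $q_j$ are positive for even $j$ and negative for odd $j$, and $\sum_jq_j=0$.

(c) We have
$$K:=\sum_{j=1}^6\mu_j\begin{pmatrix}1&\sigma_j\\ \tau_j&\tau_j\sigma_j\end{pmatrix}=K_0+O(\delta^3),\qquad K_0:=\begin{pmatrix}3&\nu\\ \nu&3\end{pmatrix}.$$

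*Proof:* Let $s_j=b_j-b_{j-1}$ and $c_j=(b_j+b_{j-1})/2$, and set
$$\Sigma_0=\sum_{j=1}^6\frac1{s_j},\qquad\Sigma_1=\sum_{j=1}^6\frac{c_j}{s_j},\qquad\Sigma_2=\sum_{j=1}^6\Big(\frac{s_j}4-\frac{c_j^2}{s_j}\Big).$$
For any $h>0$,
$$K=\begin{pmatrix}3-\Sigma_1&\Sigma_0/h\\ h\Sigma_2&3+\Sigma_1\end{pmatrix},\qquad\sum_jq_j=\Sigma_0/h-h\Sigma_2.$$
If $\gamma$ is replaced by $0$, then
$$(s_j)=(-2+3\delta,\ 2,\ -2+3\delta,\ 2-8\delta,\ -2+10\delta,\ 2-8\delta),$$
$$(c_j)=(-\tfrac32\delta,\ 0,\ \tfrac32\delta,\ -\delta,\ 0,\ \delta).$$
This replacement changes each sum by $O(\gamma)=O(\delta^4)$. Expanding, we find
$$\Sigma_0=\tfrac54\delta^2-\tfrac{15}8\delta^3+O(\delta^4),\quad\Sigma_1=O(\delta^4),\quad\Sigma_2=\tfrac54\delta^2-\tfrac58\delta^3+O(\delta^4).$$
All assertions follow on taking $h=(\Sigma_0/\Sigma_2)^{1/2}=1-\delta/2+O(\delta^2)$. ■

We describe a run of a block by the line through its last two iterates. For $X=(z,d)\in H\times H$, write
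$$X[\tau]=z+\tau d,\qquad X'=d,\qquad\|X\|^2=\|z\|^2+\|d\|^2.$$
Real $2\times2$ matrices act on such pairs. Let $\Pi=\operatorname{diag}(0,1)$ and $\Theta=\operatorname{diag}(1,1-6\delta)$.

Put $X^0=(x,0)$. For $0\le k<W$, let $\omega_j,y_j,g_j,\varepsilon_j,e_j$ denote the data of step $6k+j$, where $1\le j\le6$. Define

$$X_0=X^k,\qquad X_j=X_{j-1}-\mu_j(g_j,\sigma_jg_j),\qquad X^{k+1}=(I-\gamma\Pi)X_6.\tag{12}$$

We claim that $\omega_j=X_{j-1}[\tau_j]$. This is clear for the first step of the block. The $j$th update keeps the value at $\tau_{j-1}$ and subtracts $g_j$ from the value at $\tau_j$. So, inductively, $X_j[\tau_{j-1}]$ and $X_j[\tau_j]$ are the last two iterates, and by (10) the next inertial point is $X_j[hb_{j+1}]$. The identity $X^{k+1}[\tau]=X_6[(1-\gamma)\tau]$ carries the induction into the next period. In the same way, the last step of the block starts from $X^W[0]$.

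**Lemma 3.2:** Let $(u,u^*),(v,v^*)\in A$, and put
$$Z=(z,d)=\Big(\frac{u+v}2,\frac{v-u}2\Big),\qquad Z^*=(z^*,d^*)=\Big(\frac{u^*+v^*}2,\frac{v^*-u^*}2\Big).$$
Then, with $e^2=\sum_{j=1}^6e_j^2$,

$$\begin{aligned}\|X_6-\Theta Z\|^2\le{}&\|X_0-\Theta Z\|^2-2\langle K\Theta Z^*,X_0-\Theta Z\rangle\\&+M\delta\langle d^*,d\rangle+M\|Z^*\|^2-\tfrac{1-\rho^2}4e^2.\end{aligned}\tag{13}$$

*Proof:* Write $\tilde Z=\Theta Z$ and $\tilde Z^*=\Theta Z^*$. Monotonicity gives $\langle d^*,d\rangle\ge0$. For $|s|\le1$, average (4) at $u$ and $v$ with weights $(1-s)/2$ and $(1+s)/2$:
$$\langle g_j-Z^*[s],y_j-Z[s]\rangle\ge-\varepsilon_j-(1-s^2)\langle d^*,d\rangle.$$
By Lemma 3.1(a) we may take $s=(1-6\delta)\sigma_j$, and then $1-s^2\le12\delta$. From (12),
$$\begin{aligned}\|X_j-\tilde Z\|^2-\|X_{j-1}-\tilde Z\|^2={}&\mu_j^2(1+\sigma_j^2)\|g_j\|^2-2\mu_j\langle g_j,\omega_j-\tilde Z[\sigma_j]\rangle\\&-2q_j\langle g_j,X'_{j-1}\rangle.\end{aligned}$$
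Since $\mu_j(1+\sigma_j^2)=1+O(\delta)$, the preceding inequality and Lemma 2.1(a) bound this by

$$\begin{aligned}&-\mu_j(1-\rho^2)e_j^2-2\mu_j\langle\tilde Z^*[\sigma_j],y_j-\tilde Z[\sigma_j]\rangle\\&-2q_j\langle g_j,X'_{j-1}\rangle+M\delta\big(e_j^2+\langle d^*,d\rangle\big).\end{aligned}\tag{14}$$

We sum over $j$, using $\|X_j-X_0\|\le Me$ and $\|y_j-X_0[\tau_j]\|\le Me$.

For $i$ even and $j$ odd we have $\tau_i-\tau_j\ge1$, so Lemma 2.1(c) gives $\langle g_i-g_j,X_0'\rangle\ge-Me^2$. By Lemma 3.1(b), $\sum_jq_jg_j$ is a nonnegative combination of these differences $g_i-g_j$, with total weight $O(\delta)$. Therefore
$$\sum_jq_j\langle g_j,X'_{j-1}\rangle\ge-M\delta e^2.$$

In the second term of (14), replacing $y_j$ by $X_0[\tau_j]$ costs at most $M\|Z^*\|e$. Since $\sum_jq_j=0$,
$$\begin{aligned}\sum_j\mu_j\langle\tilde Z^*[\sigma_j],X_0[\tau_j]-\tilde Z[\sigma_j]\rangle={}&\langle K\tilde Z^*,X_0-\tilde Z\rangle\\&-(1-6\delta)^2\langle d^*,d\rangle\sum_jq_j\sigma_j.\end{aligned}$$
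The last sum is $O(\delta)$. Young's inequality and the smallness of $\delta$ now give (13). ■

Let $0\in Ax^*$. Take $u=v=x^*$ and $u^*=v^*=0$ in (13), and apply Lemma 2.1(b) to the last step. Every run of a block then satisfies

$$\|\hat x-x^*\|^2+\tfrac{1-\rho^2}4\sum_ne_n^2\le\|x-x^*\|^2,\qquad\max_n\|x_n-x^*\|\le M\|x-x^*\|,\tag{15}$$

where $n$ ranges over the run. Lemma 2.1(b) gives the same for a list of zeros, so (15) also holds for stages.

Next we introduce the flow that a block imitates. For $(p,p^*)\in A$, consider

$$\begin{cases}\dot u=-(3-\nu)u^*+\gamma d,&u^*\in Au,\\ \dot v=-(3+\nu)v^*-\gamma d,&v^*\in Av,\end{cases}\qquad u(0)=v(0)=p,\tag{16}$$

where $d=(v-u)/2$. Its operator is the sum of a maximal monotone operator and a bounded linear monotone operator on $H\times H$. It is therefore maximal monotone, and Lemma 2.3 applies. We define $u^*,v^*$ at every time by right derivatives. In the notation of Lemma 3.2, (16) reads
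$$\dot Z=-K_0Z^*-\gamma\Pi Z.$$

**Lemma 3.3:** With $E=\|p^*\|$, the solution satisfies

$$\begin{gathered}\|\dot Z\|\le(3+\nu)E,\qquad\|Z^*\|\le(1+2\nu)E,\\ \|d\|\le(1+2\nu)TE,\qquad\int_0^W\langle d^*,d\rangle\,dt\le\nu TWE^2.\end{gathered}\tag{17}$$

If $\bar Z=(\bar z,\bar d)$ is the solution starting from $\bar p\in\operatorname{dom}A$, then

$$2\gamma\int_0^\infty\|d-\bar d\|^2dt\le\|p-\bar p\|^2.\tag{18}$$

*Proof:* The first bound follows from Lemma 2.3. On any bounded interval starting at $0$, the supremum $E'$ of $\|Z^*\|$ is finite, and
$$\tfrac12\tfrac d{dt}\|d\|^2+3\langle d^*,d\rangle+\gamma\|d\|^2=-\nu\langle z^*,d\rangle\le\nu E'\|d\|.$$
Since $d(0)=0$, this implies $\|d\|\le TE'$. The equation then gives $(3-\nu)E'\le(3+\nu)E+\nu E'$, so $E'\le(1+2\nu)E$. Integrating the display proves the last bound in (17). Finally, monotonicity gives $\frac d{dt}\|Z-\bar Z\|^2\le-2\gamma\|d-\bar d\|^2$, which proves (18). ■

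The following comparison is in the spirit of Kobayashi's estimate [25]. It is essential that $\|x-p\|$ has coefficient one.

**Lemma 3.4:** For every $(p,p^*)\in A$, a run of $B(\beta,\Lambda)$ satisfies
$$\max\{\|\hat x-u(W)\|,\|\hat x-v(W)\|\}\le\|x-p\|+M\beta\Lambda\|p^*\|.$$

*Proof:* Put $E=\|p^*\|$ and
$$Y_k=X^k-\Theta Z(k),\qquad V_k=\int_k^{k+1}K\Theta Z^*dt,\qquad D_k=\int_k^{k+1}\langle d^*,d\rangle dt.$$
Apply (13) with $Z(t),Z^*(t)$ for $k\le t\le k+1$. We have $\|Z(t)-Z(k)\|\le4E$ and $\|X_6-X_0\|\le Me$. So replacing $\Theta Z(t)$ by $\Theta Z(k)$ on both sides costs at most $ME(e+E)$. Integration gives
$$\begin{aligned}\|X_6-\Theta Z(k)\|^2\le{}&\|Y_k\|^2-2\langle V_k,Y_k\rangle+M\delta D_k\\&+ME(e+E)-\tfrac{1-\rho^2}4e^2.\end{aligned}$$
Since $\|V_k\|\le ME$, it follows that
$$\|X_6-\Theta Z(k)+V_k\|^2\le\|Y_k\|^2+M\delta D_k+ME^2.$$

By (12) and (16), the vector $Y_{k+1}-(I-\gamma\Pi)(X_6-\Theta Z(k)+V_k)$ equals
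$$\int_k^{k+1}(\Theta K_0-K\Theta)Z^*dt+\gamma\Pi V_k+\gamma\int_k^{k+1}\Theta\Pi\big(Z(t)-Z(k)\big)dt.$$
Its norm is at most $M\delta^3E$. This uses Lemma 3.1(c), $\gamma\le\delta^4$, and $\Theta K_0-K_0\Theta=O(\nu\delta)$. Thus
$$\|Y_{k+1}\|\le\big(\|Y_k\|^2+M\delta D_k+ME^2\big)^{1/2}+M\delta^3E.$$
Induction and (17) give
$$\|Y_W\|\le\big(\|x-p\|^2+M(\delta\nu TW+W)E^2\big)^{1/2}+M\delta^3WE.$$
By (9), $\delta\nu TW=\frac54\beta^4\Lambda^2$, $W\le\beta^2\Lambda^2$ and $\delta^3W=\beta\Lambda$. Hence $\|Y_W\|\le\|x-p\|+M\beta\Lambda E$.

Both $u(W)$ and $v(W)$ lie within $\|Y_W\|+2TE$ of $X^W[0]$. Also $\|u^*(W)\|,\|v^*(W)\|\le2E$. Lemma 2.1(b), applied to the last step, finishes the proof. ■

We can now show that a block nearly preserves the residuals at coarse scales and transfers a bound to a finer scale.

**Lemma 3.5:** A run of $B(\beta,\Lambda)$ satisfies

$$R_{\Lambda'}(\hat x)\le\big(1+M\min\{\beta,W/\Lambda'\}\big)R_{\Lambda'}(x)\quad\text{for }\Lambda'\ge\Lambda,\tag{19}$$

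$$R_\Lambda(\hat x)\le R_{\Lambda/\beta}(x)+M\beta R_{\beta\Lambda}(x).\tag{20}$$

*Proof:* Let $(p,p^*)\in A$. By (17), one of $u^*(W),v^*(W)$ has norm at most $(1+2\nu)\|p^*\|$. Lemma 3.4 therefore gives (19) with the factor $1+M\beta$. Lemma 3.4 and the speed bound in (17) also give $\|\hat x-p\|\le\|x-p\|+MW\|p^*\|$. This gives the factor $1+MW/\Lambda'$.

For (20), take a second point $(\bar p,\bar p^*)\in A$ and put
$$f=\|p^*\|+\frac{\|x-p\|}{\beta\Lambda},\qquad\bar f=\|\bar p^*\|+\frac{\beta\|x-\bar p\|}\Lambda,\qquad\Delta=\beta(f+\bar f).$$
Then $\|p-\bar p\|\le\Lambda\Delta/\beta^2$. Since $2\gamma W\ge\beta^{-10}$, (18) shows that the mean of $\|d-\bar d\|$ over $[0,W]$ is at most $T\Delta$. By (17), $\|\bar d\|\le T(\bar f+\Delta)$.

Divide $[0,W]$ into $\beta^{-9}$ intervals of length $w=\beta^{-14}\Lambda$. One of them, $[t_0,t_0+w]$, satisfies
$$\gamma\int_{t_0}^{t_0+w}\|d\|\,dt\le\nu w(\bar f+2\Delta).$$
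Put $s=2\nu w/(3+\nu)$. Then
$$(3-\nu)w=(3+\nu)(w-s),\qquad\tfrac12\beta^2\Lambda\le s\le\beta^2\Lambda,\qquad\sup_t\|d(t)\|\le4s\Delta.$$

Here we use the difference in speeds. Lemma 2.3 compares $u(t_0+w)$ and $v(t_0+w-s)$ with the images of $u(t_0)$ and $v(t_0)$ under the *same* map $S((3-\nu)w)$. Therefore
$$\|u(t_0+w)-v(t_0+w-s)\|\le2\|d(t_0)\|+2\nu w(\bar f+2\Delta)\le3s(\bar f+M\Delta).$$
The bound on $d$ turns this into
$$\|Z(t_0+w)-Z(t_0+w-s)\|\le3s(\bar f+M\Delta).$$
The flow (16) is autonomous and nonexpansive, so the same bound holds for $\|Z(W+s)-Z(W)\|$. Put $s'=(3-\nu)s$. The bound on $d$ and Lemma 2.3 now give
$$\|S(s')u(W)-u(W)\|\le s'(\bar f+M\Delta).$$

Since $\|u^*(W)\|\le2f$ and $s'\le3\beta^2\Lambda$, Lemma 2.4 gives $R_\Lambda(u(W))\le\bar f+M\Delta$. By Lemma 3.4, $\|\hat x-u(W)\|\le M\Lambda\Delta$. Thus
$$R_\Lambda(\hat x)\le\bar f+M\beta(f+\bar f).$$
Take the infimum over both graph points and use $R_{\Lambda/\beta}\le R_{\beta\Lambda}$. ■

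Call a run *regular* if, on each copy of $P_0$ in it, the output of that copy has $R_1\le3\min_ne_n$, with the minimum taken over the steps of that copy.

**Lemma 3.6:** A regular run of $P_0$ satisfies
$$R_1(\hat x)\le MR_{\Lambda_0}(x),\qquad R_{\Lambda'}(\hat x)\le(1+M\Lambda_0/\Lambda')R_{\Lambda'}(x)\quad(\Lambda'>0).$$

*Proof:* Number the iterates $x=x_0,\dots,x_N=\hat x$, where $N=\Lambda_0^2$. Given $(p_0,p_0^*)\in A$, define $(p_{k+1},p_{k+1}^*)\in A$ by $p_k=p_{k+1}+p_{k+1}^*$. By monotonicity, $\|p_k^*\|$ is nonincreasing. Apply Lemma 2.1(b) to step $k$ with $(p_{k+1},p_{k+1}^*)$, and sum:
$$\|\hat x-p_N\|^2+\tfrac{1-\rho^2}2\sum_{k<N}e_k^2\le\|x-p_0\|^2+M\Lambda_0^2\|p_0^*\|^2.$$
The bound on the sum gives the first assertion. The bound on $\|\hat x-p_N\|$ gives the second. ■

**Lemma 3.7:** There are constants $\Gamma=\Gamma(\rho)$, $\beta_*=\beta_*(\rho,\eta)$ and $M_2=M_2(\rho,\eta)$ with the following property. The $J$th stage has entries in $[-1-\eta,0]$ and length between $Q^J$ and $M_2Q^J$, and every regular run of it satisfies

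$$R_1(\hat x)\le\Gamma R_{\Lambda_J}(x)\le\Gamma Q^{-J}\operatorname{dist}(x,A^{-1}0).\tag{21}$$

*Proof:* Fix $M_1\ge1$ that serves as $M$ in Lemmas 3.5 and 3.6, and put $\Gamma=M_1\exp(6M_1+1)$. Choose $\beta_*$ so small that Lemmas 3.1–3.5 apply and
$$(1-5\beta_*^8)^{-1}\le1+\eta,\qquad3M_1Q\Gamma\beta_*\le1.$$
This gives the asserted range of the entries.

The list $P_j$ contains $2^j$ copies of $P_0$ and, for each $i<j$, $2^{j-1-i}$ copies of $B(\beta_i,\Lambda_i)$. A weighted geometric mean with weights $47/48$ and $1/48$ gives
$$\min\{\beta_i,\beta_i^{-23}Q^{i-j}\}\le8^{i-j}\sqrt{\beta_i}\le4^{i-j}\sqrt{\beta_j}.$$
By (19) and Lemma 3.6, a regular run of $P_j$ therefore multiplies $R_{\Lambda_{j+1}}$ by at most $\exp\chi_j$, where
$$\chi_j=M_1\big(2^{-j}+\sqrt{\beta_j}\big).$$
From (11), $\sum_{j<J}\chi_j\le6M_1$ and $\sum_{j<J}\beta_j\le3\beta_*$. Define
$$\Gamma_0=M_1,\qquad\Gamma_{j+1}=\Gamma_j\exp(\chi_j+M_1Q\Gamma\beta_j).$$
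Then $\Gamma_j\le\Gamma$ for all $j\le J$.

We prove by induction that regular runs of $P_j$ satisfy $R_1(\hat x)\le\Gamma_jR_{\Lambda_j}(x)$. The case $j=0$ is Lemma 3.6. In a run of $P_{j+1}$, let $x'$ be the output of the first $P_j$ and $x''$ the output of the middle block. The induction hypothesis, (7) and the preceding estimate give
$$R_1(x')\le\Gamma QR_{\Lambda_{j+1}}(x),\qquad R_{\Lambda_{j+1}}(x')\le\exp(\chi_j)R_{\Lambda_{j+1}}(x).$$
Since $\Lambda_j/\beta_j\ge\Lambda_{j+1}$ and $\beta_j\Lambda_j\ge1$, (20) gives
$$R_{\Lambda_j}(x'')\le\big(\exp\chi_j+M_1Q\Gamma\beta_j\big)R_{\Lambda_{j+1}}(x).$$
Applying the hypothesis to the second $P_j$ completes the induction and proves (21).

Finally, the length of the stage is
$$2^J\Lambda_0^2+\sum_{j<J}2^{J-1-j}(6\beta_j^{-23}\Lambda_j+1).$$
The term $j=J-1$ is at least $Q^J$. The upper bound follows from $\beta_j^{-23}\le\beta_*^{-23}4^{23(J-j)}$ and $2\cdot4^{23}<Q/2$. ■

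Put $n_0=1$, and let $x_{n_J}$ be the output of stage $J$. The indices $n_J$ do not depend on the problem.

**Theorem 3.1:** Let $\rho\in(0,1)$ and $\eta>0$. The parameters of Algorithm 2 lie in $[-1-\eta,0]$. There is $M_*=M_*(\rho,\eta)$ such that $n_{J+1}\le M_*n_J$ and, under Conditions 1 and 2, the following hold.

(a) If $\lambda_1=\lambda\le\rho/L$, then for all $J\ge0$ and $N\ge1$,
$$\|r_\lambda(x_{n_J})\|\le\frac{M_*\operatorname{dist}(x_1,C^*)}{n_J},\qquad\min_{n\le N}\|r_\lambda(x_n)\|\le\frac{M_*^2\operatorname{dist}(x_1,C^*)}N.$$

(b) For every $\lambda_1>0$, the sequence $\{x_n\}$ converges to a point of $C^*$. With $\lambda=\lim\lambda_n$, we have $\min_{n\le N}\|r_\lambda(x_n)\|=o(1/N)$.

*Proof:* Lemma 3.7 gives the range of $a_n$ and $Q^J\le n_J\le(1+2M_2)Q^J$.

Consider a stage in which no test fails and the step size is $\lambda$. By Lemma 2.2(a), it is a run for $A=\lambda F+N_C$. Each entry of a copy of $P_0$ is followed by a zero, so (6) holds throughout that copy. By Lemma 2.2(b), the norms $\|\zeta^+\|$ are nonincreasing there, and each is at most the corresponding $3e_n$. Thus the run is regular. By (8) and (21),

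$$\|r_\lambda(x_{n_J})\|\le(2+\lambda L)\Gamma Q^{-J}\operatorname{dist}(x_{n_{J-1}},C^*).\tag{22}$$

In case (a), this applies to every stage, and (15) gives $\operatorname{dist}(x_{n_{J-1}},C^*)\le\operatorname{dist}(x_1,C^*)$. This proves the first estimate for $J\ge1$; for $J=0$, use (7) and (8). For the second estimate, choose $J$ with $n_J\le N<n_{J+1}$.

In case (b), (15) and (22) hold for all sufficiently late stages, by Remark 1. By (15), $\{x_{n_J}\}$ is bounded and $\|r_\lambda(x_{n_J})\|=e_{n_J}\to0$. Hence it has a cluster point $x^*\in C^*$. The two inequalities in (15) give first $x_{n_J}\to x^*$ and then $x_n\to x^*$. The distance in (22) therefore tends to zero, which gives the rate. ■

**Remark 2:** If the number $N$ of iterations is given in advance, use the longest stage that fits, preceded by zeros. For $\lambda\le\rho/L$, (15) and (22) then bound the residual of the *last* iterate by $\mathrm{const}(\rho,\eta)\operatorname{dist}(x_1,C^*)/N$. If no stage fits, use only zeros and apply (7), (8) and (15).

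**Remark 3:** Convergence for pseudomonotone $F$, the setting of [1], can be retained. Check $\langle F(y_n)-F(y_k),y_n-y_k\rangle\ge0$ for $n-5\le k<n$, and set all later $a_n$ to zero after the first violation. This changes nothing for monotone $F$. The proof of (15) uses only (5), inequality (4) at $(x^*,0)$, and Lemma 2.1(c) within a period. These follow, respectively, from (3), pseudomonotonicity, and the checks together with $\langle\xi,y-p\rangle\ge-\varepsilon$ for $p\in C$. So the convergence argument in (b) still applies. We claim no accelerated rate in this case.

Next we obtain a linear rate under an error bound.

**Theorem 3.2:** Let Conditions 1–3 hold with $\lambda\le\rho/L$. There is a periodic sequence $a_n\in[-1-\eta,0]$, depending only on $\rho,\eta,\kappa$, with period at most $\mathrm{const}(\rho,\eta)\kappa$, such that each period of (2) with step size $\lambda$ reduces $\operatorname{dist}(x_n,C^*)$ by at least one half.

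*Proof:* Repeat stage $J$, where $J$ is the least integer with $Q^J\ge6\Gamma\kappa$. Its length is at most $6M_2Q\Gamma\kappa$. Apply (22) and Condition 3. ■

The construction also accelerates the inertial proximal method of [6] and inertial versions of splitting methods defined by averaged operators.

**Theorem 3.3:** Let $G=(1-\alpha)I+\alpha U$, where $U:H\to H$ is nonexpansive, $\alpha\in(0,1)$ and $\operatorname{Fix}G\ne\emptyset$. Construct $\{a_n\}$ with $\rho\in(0,1)$, $\rho\ge|2\alpha-1|$. Then the iteration
$$x_{n+1}=G\big(x_n+a_n(x_n-x_{n-1})\big)$$
satisfies both estimates of Theorem 3.1(a), with $I-G$ in place of $r_\lambda$ and $\operatorname{Fix}G$ in place of $C^*$.

*Proof:* By Minty's theorem, $(I+U)/2=(I+A_0)^{-1}$ for a maximal monotone $A_0$. Put $A=2\alpha A_0$, whose zero set is $\operatorname{Fix}G$. For $y=(I+A_0)^{-1}\omega$ we have
$$g=\omega-G\omega=2\alpha(\omega-y)\in Ay,\qquad\|G\omega-y\|=|2\alpha-1|e.$$
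So $G$ makes $\rho$-steps with $\varepsilon=0$, and $R_1(G\omega)\le3e$. Since $G$ is nonexpansive, $e_n$ is nonincreasing along each copy of $P_0$. Thus all runs are regular.

For $(p,p^*)\in A$ we have $\|p-Gp\|\le\|p^*\|$. Hence $\|x-Gx\|\le2R_1(x)$, which replaces (8) in the proof of Theorem 3.1(a). ■

## IV. An example

The constants above are too large for a meaningful numerical experiment. Instead, we analyze an example showing that $\eta$ cannot be zero. It also covers Algorithm 1 with $a<1$.

**Example 1** Identify $R^2$ with the complex plane. Let $C=R^2$, $x_0=x_1=1$ and $F(x)=i\varphi x/\lambda$, where $0<\varphi\le\rho$.

The operator is monotone and $(\rho/\lambda)$-Lipschitz, so the step size $\lambda$ passes all tests. Also $C^*=\{0\}$ and $\|r_\lambda(x)\|=\varphi|x|$. Hence Condition 3 holds with $\kappa=1/\varphi$.

**Theorem 4.1:** For each $a\in[0,1)$ there are $\varphi_a,M_a>0$ with the following property. If $\varphi\le\min\{\varphi_a,\rho\}$ and $a_n\in[-1,a]$ is chosen by any rule, adaptive or not, then the iterates of (2) in Example 1 satisfy
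$$|x_n|\ge\exp(-M_an\varphi^2)\quad(n\ge1).$$

*Proof:* We have $x_{n+1}=\vartheta\omega_n$ with $\vartheta=1-i\varphi-\varphi^2$, and $\log\vartheta=-i\varphi+O(\varphi^2)$. Write $x_n=\exp(\ell_n)x_{n-1}$, where
$$\ell_1=0,\qquad\ell_{n+1}=\log\vartheta+\log\big(1+a_n(1-\exp(-\ell_n))\big).$$
The induction below keeps $\ell_n$ small, so the logarithms are defined.

For $|t|\le1$ and small $|\ell|$, the function $\log(1+t(1-\exp(-\ell)))-t\ell$ vanishes at $t=-1$ and has $t$-derivative $O(|\ell|^2)$. Thus $\psi_n=\ell_n-\frac12\log\vartheta$ satisfies
$$\psi_{n+1}=a_n\psi_n+(1+a_n)\big(\tfrac12\log\vartheta+O(|\ell_n|^2)\big).$$
With $D=(1+a)/(1-a)$, we have $1+a_n\le D(1-|a_n|)$.

If $|\psi_n|\le D\varphi$ and $\varphi_a$ is small, the last bracket has modulus at most $\varphi$, so $|\psi_{n+1}|\le D\varphi$. By induction, $|\psi_n|\le D\varphi$ for all $n$. The real part of the bracket is therefore $O(D^2\varphi^2)$. The same induction on real parts gives $|\operatorname{Re}\ell_n|=O(D^3\varphi^2)$, uniformly in $n$. Summation proves the claim. ■

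Taking $\varphi=\min\{\varphi_a,\rho\}/\sqrt N$ gives
$$\min_{n\le N}\|r_\lambda(x_n)\|\ge c(a,\rho)/\sqrt N,\qquad c(a,\rho)>0.$$
Moreover, for large $\kappa$, such rules need $\Omega(\kappa^2)$ iterations to halve the distance in this example. Theorem 3.2 needs $O(\kappa)$.

## V. Conclusions

The inertial iteration (2) can attain the optimal residual order for monotone Lipschitz variational inequalities through its inertial parameters alone. Among parameter ranges $[-b,a]$ with $b\ge0$ and $0\le a<1$, this is possible exactly when $b>1$. We have not determined whether the constant can be made moderate, or whether one infinite sequence of parameters can give the bound at every iterate.

## References

[1] X. Guo and W. Zhao, "An inertial extragradient algorithm for solving variational inequalities," manuscript revised November 2020.

[2] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747-756, 1976.

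[3] R. D. C. Monteiro and B. F. Svaiter, "On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean," *SIAM J. Optim.*, vol. 20, 2010.

[4] Y. Cai, A. Oikonomou and W. Zheng, "Finite-time last-iterate convergence for learning in multi-player games," *NeurIPS*, 2022.

[5] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, pp. 1-17, 1964.

[6] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Anal.*, vol. 9, pp. 3-11, 2001.

[7] T. N. Hai, "Two modified extragradient algorithms for solving variational inequalities," *J. Global Optim.*, vol. 78, pp. 91-106, 2020.

[8] M. Marques Alves and R. T. Marcavillaca, "On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects," arXiv:1812.02138, 2018.

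[9] J. J. Maulén, I. Fierro and J. Peypouquet, "Inertial Krasnoselskii-Mann iterations," arXiv:2210.03791, 2022.

[10] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, 1992.

[11] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," *ICML*, 2021.

[12] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *ICML*, 2022.

[13] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.*, vol. 15, 2021.

[14] Y. Cai, A. Oikonomou and W. Zheng, "Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion," *ICML*, 2024.

[15] D. Kim, "Accelerated proximal point method for maximally monotone operators," *Math. Program.*, vol. 190, 2021.

[16] R. I. Boţ and D.-K. Nguyen, "Fast Krasnosel'skiĭ-Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$," *SIAM J. Numer. Anal.*, vol. 61, 2023.

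[17] H. Attouch and J. Peypouquet, "Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators," *Math. Program.*, vol. 174, 2019.

[18] G. Gidel et al., "Negative momentum for improved game dynamics," *AISTATS*, 2019.

[19] H. Shugart, S. Wang and J. M. Altschuler, "Negative momentum for convex-concave optimization," arXiv:2604.17145, 2026.

[20] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization," *Math. Program.*, 2025.

[21] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Anal.*, vol. 7, 1999.

[22] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Trans. Amer. Math. Soc.*, vol. 149, 1970.

[23] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

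[24] A. T. Plant, "The differentiability of nonlinear semigroups in uniformly convex spaces," *Israel J. Math.*, vol. 38, 1981.

[25] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *J. Math. Soc. Japan*, vol. 27, 1975.
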